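# A Short Proof of the Asymptotic Normality of VUS Estimators under Nonignorable Verification Bias

Claude

*Autonomous unpublished manuscript*

**Abstract** The volume under the receiver operating characteristic surface (VUS) summarizes how well a diagnostic test separates three ordered classes. For studies in which the true class is missing not at random, To Duc, Chiogna and Adimari introduced four estimators of the VUS and showed that they are consistent and asymptotically normal. Their proof uses the implicit function theorem, the stochastic equicontinuity of a U-process and the projection theorem for U-statistics. We obtain the same conclusions, with the same variance, from the mean value theorem, one second-moment bound and the ordinary central limit theorem. The equicontinuity assumption is dropped. As an illustration, the remaining conditions on the estimating functions are verified for linear logistic models.

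**Keywords** Diagnostic test · Nonignorable missingness · Ratio estimator · ROC surface

## 1 Introduction

When a disease has three ordered stages, the accuracy of a diagnostic test is described by its receiver operating characteristic (ROC) surface. The volume under this surface (VUS), which goes back to Scurfield (1996), is the probability that the test correctly ranks three subjects, one from each stage. If the stage of every sampled subject is known, the VUS is estimated by the proportion of correctly ranked triples (Nakas and Yiannoutsos 2004).

Often the stage is verified for only part of the sample, and discarding the other subjects produces verification bias. Corrections for data missing at random were given by To Duc et al. (2016) and Zhang and Alonzo (2016). If verification depends on the stage itself, the missingness is nonignorable (NI). With two classes, this case was studied by Rotnitzky et al. (2006), Liu and Zhou (2010), Yu et al. (2018) and Hu et al. (2024), among others.

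For three classes, To Duc, Chiogna and Adimari (2019), hereafter TCA, extended the model of Liu and Zhou. They constructed full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and pseudo doubly robust (PDR) estimators. Their main result is that all four are consistent and asymptotically normal.

TCA treat each estimator as the root of an estimating equation. For consistency, they compare it with an auxiliary root supplied by the implicit function theorem. For normality, they expand the equation jointly in the VUS and the nuisance parameter, control the remainder by assuming that a U-process is stochastically equicontinuous, and apply the projection theorem for U-statistics. To et al. (2019) follow the same route for related estimators. General theorems on U-statistics with estimated parameters are also available (Randles 1982; Desgagné et al. 2024), but they rest on the limit theory of U-statistics and have domination conditions of their own.

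In this paper we give a direct proof. The estimating equation is affine in the VUS, so the estimation error is exactly a ratio, and consistency can be read from it. In the numerator the VUS is fixed at its true value, and only the nuisance parameter moves. It moves by $O_p(n^{-1/2})$, a distance over which the mean value theorem is enough. What is left is an average over triples, which a count of overlapping triples reduces to a sample mean.

The individual devices are classical. The ratio identity is familiar from survey sampling (Cochran 1977), expansion in an estimated parameter is standard (Randles 1982), and the count is that of Hoeffding (1948). Our contribution is to show that these three steps, written out in full, prove the theorems of TCA without their equicontinuity assumption.

Section 2 recalls the model. Section 3 presents the estimators and the theorems, Section 4 treats linear logistic models, and Section 5 concludes. The theorems are proved in Appendices 1 and 2. Appendix 3 concerns only the illustration.

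## 2 Model for NI missing data mechanism

### 2.1 Background

Each of $n$ independent and identically distributed subjects has a test result $T$, covariates $A$ and class indicators $\mathcal D=(D_1,D_2,D_3)^\top$. The indicator $V$ equals one when $\mathcal D$ is verified. We write $X=(T,A)$, so that the observed data are $O=(X,V,V\mathcal D)$. Let $\theta_k=\Pr(D_k=1)$ and $\theta=\theta_1\theta_2\theta_3$.

For three distinct subjects $i,\ell,r$, put

$$
\begin{aligned}
I_{i\ell r}={}&\mathrm I(T_i<T_\ell<T_r)+\tfrac12\mathrm I(T_i<T_\ell=T_r)\\
&+\tfrac12\mathrm I(T_i=T_\ell<T_r)+\tfrac16\mathrm I(T_i=T_\ell=T_r).
\end{aligned}
$$

The true VUS is

$$
\mu_0=\mathbb E(D_{1i}D_{2\ell}D_{3r}I_{i\ell r})/\theta. \tag{1}
$$

### 2.2 Model settings

The verification model and the disease model are, for $k=1,2,3$,

$$
\pi^{(k)}=\Pr(V=1\mid D_k=1,X)=\frac{\exp\{h(X;\tau_\pi)+\lambda_k\}}{1+\exp\{h(X;\tau_\pi)+\lambda_k\}}, \tag{2}
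$$

$$
\rho_k=\Pr(D_k=1\mid X)=\frac{e^{f_k}}{e^{f_1}+e^{f_2}+e^{f_3}}. \tag{3}
$$

Here $\lambda_3=0$, $f_3=0$ and $f_k=f(X;\tau_{\rho_k})$ for $k=1,2$. The working functions $h$ and $f$ are arbitrary. Since every $\rho_k$ is positive, $\theta>0$.

The verification probability of a subject is $\pi=\sum_kD_k\pi^{(k)}$. By Bayes' rule, the class probabilities of an unverified subject are

$$
\rho_{k(0)}=\Pr(D_k=1\mid V=0,X)=\frac{(1-\pi^{(k)})\rho_k}{\sum_j(1-\pi^{(j)})\rho_j}.
$$

All these probabilities are functions of the nuisance parameter $\xi=(\lambda_1,\lambda_2,\tau_\pi^\top,\tau_{\rho_1}^\top,\tau_{\rho_2}^\top)^\top$, whose true value is $\xi_0$.

### 2.3 Parameter estimation

One subject contributes the factor

$$
L(\xi)=V\sum_kD_k\rho_k\pi^{(k)}+(1-V)\sum_k\rho_k(1-\pi^{(k)})
$$

to the likelihood. Let $\hat\xi$ be the maximum likelihood estimator. Let $\mathcal S_i$ be the score of subject $i$ and $\mathcal I$ the Fisher information, both at $\xi_0$. The proofs in TCA take the usual behavior of $\hat\xi$ for granted. We do the same, and record the two properties they use:

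- **(R1)** $\hat\xi\xrightarrow{p}\xi_0$.
- **(R2)** $\mathcal S_i$ has mean zero and finite variance, $\mathcal I$ is nonsingular, and
$$
\hat\xi-\xi_0=\frac1n\sum_{i=1}^n\mathcal I^{-1}\mathcal S_i+o_p(n^{-1/2}).
$$

Property (R2) gives $\hat\xi-\xi_0=O_p(n^{-1/2})$, and hence (R1).

## 3 The proposal

### 3.1 VUS estimators

Each estimator of TCA replaces $D_k$ by a weight $w_k(\xi)$ that can be computed from $O$:

| Estimator | Weight $w_k(\xi)$ |
|---|---|
| FI | $\rho_k$ |
| MSI | $VD_k+(1-V)\rho_{k(0)}$ |
| IPW | $VD_k/\pi$ |
| PDR | $VD_k/\pi-\rho_{k(0)}(V/\pi-1)$ |

Fix any one of the four rows, and define

$$
G_{i\ell r}(\mu,\xi)=w_{1i}(\xi)\,w_{2\ell}(\xi)\,w_{3r}(\xi)\,(I_{i\ell r}-\mu),
\qquad e(\mu,\xi)=\mathbb E\,G_{i\ell r}(\mu,\xi).
$$

Let $G_n(\mu,\xi)$ and $B_n(\xi)$ be the averages of $G_{i\ell r}(\mu,\xi)$ and of $w_{1i}(\xi)w_{2\ell}(\xi)w_{3r}(\xi)$ over all ordered triples of distinct subjects. The estimator is

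$$
\hat\mu=G_n(0,\hat\xi)/B_n(\hat\xi),
$$

with an arbitrary value when the denominator is zero.

Our proof starts from two identities. Since $G_n(\mu,\xi)=G_n(0,\xi)-\mu B_n(\xi)$, we have

$$
\hat\mu-\mu_0=\frac{G_n(\mu_0,\hat\xi)}{B_n(\hat\xi)} \tag{4}
$$

whenever $B_n(\hat\xi)\neq0$. Moreover, as shown in Appendix 2, models (2) and (3) imply

$$
e(\mu,\xi_0)=\theta\,(\mu_0-\mu)\qquad\text{for all }\mu. \tag{5}
$$

### 3.2 Asymptotic behavior

TCA list three conditions, whose labels we keep:

- **(C1)** The process $\sqrt n\,(G_n-e)$, indexed by $(\mu,\xi)$, is stochastically equicontinuous.
- **(C2)** The function $e$ is differentiable, and $\partial e/\partial\mu\ne0$ at $(\mu_0,\xi_0)$.
- **(C3)** $G_n\to e$ and $\partial G_n/\partial\xi^\top\to\partial e/\partial\xi^\top$, uniformly in probability.

We do not use (C1), and we need (C2) and (C3) only on a neighborhood of $(\mu_0,\xi_0)$. The second part of (C2) is automatic, by (5).

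Let $H_{i\ell r}$ be the average of $G_{i\ell r}(\mu_0,\xi_0)$ over the six orderings of $i,\ell,r$. TCA apply Theorem 12.3 of van der Vaart (1998) to this kernel, so their proof of normality also relies on the hypothesis of that theorem:

- **(R3)** $\mathbb E\,H_{i\ell r}^2<\infty$.

This always holds for FI and MSI, whose weights lie in $[0,1]$. For IPW and PDR it holds if $\mathbb E(1/\pi)<\infty$ at $\xi_0$, because $|w_k|\le1+V/\pi$ and $\mathbb E(V/\pi^2)=\mathbb E(1/\pi)$.

**Theorem 1 (Consistency)** *Let models (2) and (3) be correct, and assume (C2), (C3) and (R1). Then each of the four estimators satisfies $\hat\mu\xrightarrow{p}\mu_0$.*

To state the limit law, put $g_i=\mathbb E(H_{i\ell r}\mid O_i)$, and let $\gamma$ be the row vector $\partial e/\partial\xi^\top$ at $(\mu_0,\xi_0)$.

**Theorem 2 (Asymptotic normality)** *Let models (2) and (3) be correct, and assume (C2), (C3), (R2) and (R3). Then each of the four estimators satisfies $\sqrt n\,(\hat\mu-\mu_0)\xrightarrow{d}\mathcal N(0,\Lambda)$, where*

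$$
\Lambda=\frac{\operatorname{Var}(Q_i)}{\theta_1^2\theta_2^2\theta_3^2},
\qquad Q_i=3g_i+\gamma\,\mathcal I^{-1}\mathcal S_i. \tag{6}
$$

TCA write $3g_i$ as one half of the conditional expectation of a sum of six terms, so (6) is exactly their variance. These are therefore their Theorems 1 and 2, with (C1) deleted and with the assumptions (R1)–(R3) of their proofs made explicit. Ties, arbitrary working functions, and unbounded or negative weights are all allowed.

## 4 An illustration

In applications, TCA take $h$ and $f$ linear in $U=(1,T,A^\top)^\top$, and they state without proof that their conditions then hold. Once (C1) is removed, these conditions can be checked by dominated convergence and a law of large numbers.

**Proposition 1** *Let models (2) and (3) be correct, with $h=U^\top\tau_\pi$ and $f_k=U^\top\tau_{\rho_k}$ for $k=1,2$. Suppose that $\mathbb E\|U\|^2<\infty$. For IPW and PDR, suppose also that*

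$$
\mathbb E\{e^{\varepsilon\|U\|}/\pi(\xi_0)\}<\infty\quad\text{for some }\varepsilon>0. \tag{7}
$$

*Then (C2) and (C3) hold on a neighborhood of $(\mu_0,\xi_0)$, and (R3) holds. If $\mathcal I$ is nonsingular, then (R1) implies (R2).*

The moment conditions are met when $(T,A)$ is bounded or Gaussian, and so in both simulation scenarios of TCA.

Nonsingularity of $\mathcal I$ has to be assumed. For example, if all the true slopes vanish, then $\lambda_1$, $\lambda_2$ and the three intercepts act only through the three constants $\rho_k\pi^{(k)}$. In that case $\mathcal I$ is singular and (6) is undefined.

## 5 Conclusion

We have derived the limit theorems of TCA from the ratio identity (4), using no auxiliary root, no equicontinuity assumption and no cited result on U-statistics.

Apart from the stated conditions, the models enter the proof only through (5). The likelihood enters only through the expansion in (R2), where $\mathcal I^{-1}\mathcal S_i$ may be replaced by any centered, square-integrable function of $O_i$. The argument therefore also applies to the mean score estimators of To et al. (2019), given the unbiasedness and the nuisance expansion stated there. It does not address the consistency of $\hat\xi$, or the instability of $\hat\xi$ that TCA observed in moderate samples.

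## Appendix 1

**Proofs**

Fix $\delta>0$ such that (C2) and (C3) hold on $N=\{|\mu-\mu_0|\le\delta,\ \|\xi-\xi_0\|\le\delta\}$. By (R1), $\|\hat\xi-\xi_0\|\le\delta$ with probability tending to one, and we work on this event.

*Proof of Theorem 1.* For fixed $\mu$ with $|\mu-\mu_0|\le\delta$, condition (C3), the continuity of $e$ and (5) give

$$
G_n(\mu,\hat\xi)=e(\mu,\hat\xi)+o_p(1)\xrightarrow{p}\theta(\mu_0-\mu).
$$

Thus the numerator in (4) tends to zero in probability, while the denominator satisfies

$$
B_n(\hat\xi)=\frac{G_n(\mu_0,\hat\xi)-G_n(\mu_0+\delta,\hat\xi)}{\delta}\xrightarrow{p}\theta>0. \tag{8}
$$

∎

*Proof of Theorem 2.* We show that the numerator in (4) equals $n^{-1}\sum_iQ_i+o_p(n^{-1/2})$.

First we remove $\hat\xi$. Put $\Delta_n(\xi)=G_n(\mu_0,\xi)-e(\mu_0,\xi)$. By the mean value theorem, (R2) and (C3),

$$
|\Delta_n(\hat\xi)-\Delta_n(\xi_0)|
\le\|\hat\xi-\xi_0\|\sup_{\|\xi-\xi_0\|\le\delta}\|\partial\Delta_n/\partial\xi\|
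=o_p(n^{-1/2}).
$$

By (C2), $e(\mu_0,\hat\xi)-e(\mu_0,\xi_0)=\gamma(\hat\xi-\xi_0)+o_p(n^{-1/2})$. Adding the two increments and using (R2),

$$
G_n(\mu_0,\hat\xi)=G_n(\mu_0,\xi_0)+\frac1n\sum_{i=1}^n\gamma\,\mathcal I^{-1}\mathcal S_i+o_p(n^{-1/2}). \tag{9}
$$

Next we remove the triple sum. For a set $s=\{i,\ell,r\}$ of three subjects, let $R_s=H_{i\ell r}-g_i-g_\ell-g_r$. If $\bar R$ is the average of $R_s$ over all $\binom n3$ such sets, then

$$
G_n(\mu_0,\xi_0)=\frac3n\sum_{i=1}^ng_i+\bar R. \tag{10}
$$

By (R3), $g_i$ and $R_s$ are square integrable. By (5), $\mathbb Eg_i=0$, so that $\mathbb E(R_s\mid O_j)=0$ for each $j\in s$.

If two sets $s,t$ are disjoint, $R_s$ and $R_t$ are independent. If $s\cap t=\{j\}$, they are independent given $O_j$. In both cases $\mathbb E(R_sR_t)=0$. For each $s$, this leaves $1+3(n-3)\le3(n-2)$ sets $t$, and for these $\mathbb E(R_sR_t)\le\mathbb ER_s^2$ by the Cauchy–Schwarz inequality. Hence

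$$
\mathbb E\bar R^2\le\frac{3(n-2)}{\binom n3}\,\mathbb ER_s^2=\frac{18\,\mathbb ER_s^2}{n(n-1)},
$$

and $\bar R=O_p(n^{-1})$.

Substituting (8), (9) and (10) in (4), we obtain

$$
\sqrt n\,(\hat\mu-\mu_0)=\frac{n^{-1/2}\sum_{i=1}^nQ_i+o_p(1)}{\theta+o_p(1)}.
$$

The $Q_i$ are independent and identically distributed, with mean zero and finite variance. The central limit theorem and Slutsky's lemma finish the proof. ∎

## Appendix 2

We prove (5), with all quantities evaluated at $\xi_0$. The weights are integrable, since $|w_k|\le1+V/\pi$ and $\mathbb E(V/\pi\mid\mathcal D,X)=1$.

The FI weight is $\mathbb E(D_k\mid X)$, and the MSI weight is $\mathbb E(D_k\mid O)$. The IPW and PDR weights are

$$
D_k+(V/\pi-1)(D_k-c_k),
$$

with $c_k=0$ and $c_k=\rho_{k(0)}$ respectively, and the second term has mean zero given $(\mathcal D,X)$. In all four cases, therefore, $\mathbb E(w_k\mid X)=\mathbb E(D_k\mid X)$.

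Given $X_i,X_\ell,X_r$, the three subjects are independent and $I_{i\ell r}$ is constant. Consequently, by (1),

$$
e(\mu,\xi_0)=\mathbb E\{D_{1i}D_{2\ell}D_{3r}(I_{i\ell r}-\mu)\}=\theta(\mu_0-\mu).
$$

∎

## Appendix 3

*Proof of Proposition 1.* We first bound the weights. Consider the positive smooth functions $q(\xi)$ whose derivatives in $\xi$ satisfy

$$
\|\partial^jq\|\le C\|U\|^jq,\qquad j=1,2,
$$

for all $\xi$ and some nonrandom constant $C$. This class is closed under sums, products and reciprocals. It contains $1$, $e^{f_k}$ and, since $\|U\|\ge1$, $e^{h+\lambda_k}$. It therefore contains $\rho_k$, $\pi^{(k)}$, $1-\pi^{(k)}$, $\rho_{k(0)}$, $1/\pi$ and $L$. In particular, $1/\pi(\xi)\le e^{C\delta\|U\|}/\pi(\xi_0)$ for $\|\xi-\xi_0\|\le\delta$.

On this ball the weights and their gradients are bounded by a constant times $M$, where

$$
M=\begin{cases}\|U\|&\text{for FI and MSI},\\[2pt]
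\|U\|\{1+Ve^{C\delta\|U\|}/\pi(\xi_0)\}&\text{for IPW and PDR}.\end{cases}
$$

In the second case, choose $\delta$ with $2C\delta<\varepsilon$. Then $\mathbb EM^2<\infty$ by the moment assumptions, because $\mathbb E(V\mid\mathcal D,X)=\pi(\xi_0)$.

Let $K_{i\ell r}(z)$, with $z=(\mu,\xi)$, denote $G_{i\ell r}$ or one of its first partial derivatives. On the compact set $N=\{|\mu-\mu_0|\le\delta,\ \|\xi-\xi_0\|\le\delta\}$, it is continuous and bounded by a constant times the square-integrable variable $M_iM_\ell M_r$. This proves (R3). It also allows differentiation under the expectation in the interior of $N$, which together with (5) gives (C2).

For (C3) we use the classical finite-net argument (see Jennrich 1969). Let $\bar K(z)$ be the average of $K_{i\ell r}(z)$ over all triples. Its variance is $O(1/n)$, since only a fraction $O(1/n)$ of the pairs of triples overlap. Let $\omega(\eta)$ be the supremum of $|K_{123}(z)-K_{123}(z')|$ over $z,z'\in N$ with $\|z-z'\|\le\eta$. If $F$ is a finite $\eta$-net of $N$, then

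$$
\mathbb E\sup_{z\in N}|\bar K(z)-\mathbb E\bar K(z)|
\le\sum_{z\in F}\mathbb E|\bar K(z)-\mathbb E\bar K(z)|+2\,\mathbb E\,\omega(\eta).
$$

The sum tends to zero as $n\to\infty$. The last term tends to zero as $\eta\to0$, by dominated convergence. This proves (C3).

Finally, the gradient and the Hessian of $\log L$ are bounded by constant multiples of $\|U\|$ and $\|U\|^2$. The score therefore has finite variance. It has mean zero because, given $X$, the probabilities of the four possible outcomes sum to one for every $\xi$. The net argument, with the ordinary $L^1$ law of large numbers in place of the variance bound, shows that the average Hessian converges uniformly near $\xi_0$ to its expectation, which is continuous. Under (R1), integrating the average Hessian along the segment from $\xi_0$ to $\hat\xi$ turns the score equation into

$$
0=\frac1n\sum_{i=1}^n\mathcal S_i-\{\mathcal I+o_p(1)\}(\hat\xi-\xi_0).
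$$

When $\mathcal I$ is nonsingular, this gives (R2). ∎
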